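# SIEVE: A SAMPLE–TIME LAW FOR OPTIMAL SPARSE DECISION TREES ON WEAKLY DEPENDENT FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact solvers for sparse Decision Trees (DTs) maximise accuracy minus a penalty $\lambda$ per split. With $q$ features, the guarantee for BRANCHES is $q^{O(1/\lambda)}$ branch evaluations, whatever the size of the dataset. We show that more data lowers this exponent, and we determine the rate. Draw about $N\log q$ feature vectors from a weakly dependent distribution, with boundedly many categories and classes, and with $N$ at least a fixed polynomial in $1/\lambda$. With high probability, for every labelling at once, our algorithm SIEVE finds an exactly optimal DT after $f(\lambda)\,q^{E}$ evaluations, where

$$E=O(\log(1/\lambda))+\lambda^{-1}e^{-\Omega(\sqrt{\log N})}.$$

Both terms are necessary for statistical query algorithms of tolerance $N^{-1/2}$, up to the hidden constants. Under an exponential sparse-LPN hypothesis, and with subset splits, the second term is necessary for every exact solver, even on independent features with random labels. In the statistical query model, the optimal exponent therefore stays at $\lambda^{-1+o(1)}$ for all polynomial $N$ and becomes logarithmic at $\log N=\Theta(\log^2(1/\lambda))$.

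## 1 INTRODUCTION

A small DT can be read and challenged by the people it affects. An optimal one also assures them that no better compromise between size and accuracy was overlooked. Dynamic Programming (DP) and Branch & Bound (B&B) now provide this assurance on many datasets, but little is known about its true cost on data drawn from a distribution.

Chaouki, Read & Bifet (2024, Theorem 6) prove that their algorithm BRANCHES only expands branches of depth at most

$$\mathcal S(T^*)-1+\frac{1-\mathcal H(T^*)}{\lambda},$$

where the optimal DT $T^*$ has $\mathcal S(T^*)$ splits and accuracy $\mathcal H(T^*)$. This depth determines the exponent of $q$. It has order $1/\lambda$ whenever the labels carry constant noise, even if $T^*$ is a single leaf. Such deep branches cannot be dismissed for containing too little data. A path that tests rare values, as one-hot encoding often does, can retain most examples for $\Omega(1/\lambda)$ splits.

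We ask what the best possible exponent is. The usual analysis treats the number of examples as a multiplicative overhead. We find that it also enters the exponent, where it helps. Our contributions are as follows.

- We derive the **Exclusion Bound**, which uses shallow counts to rule out features at every depth of an optimal DT.
- We introduce **SIEVE**. On enough weakly dependent random features, it attains the exponent $E$ above for adversarial labels and for multiway, one-hot, threshold or subset splits. A guarded version is correct on every dataset and has the same guarantee on independent features (Theorem 4).
- We prove a **statistical query lower bound** of the same form, with no complexity assumption (Theorem 5).
- We prove a **conditional lower bound for all exact solvers** with subset splits, which matches the second term of $E$ up to its hidden constant (Theorem 6).
- We show that BRANCHES needs $q^{\Omega(1/\lambda)}$ expansions on rare independent features with random labels, however large the sample (Proposition 7).

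## 2 RELATED WORK

**Exact solvers.** DL8.5 (Aglin et al., 2020), MurTree (Demirović et al., 2022), OSDT (Hu et al., 2019), GOSDT (Lin et al., 2020) and BRANCHES combine DP or caching with pruning. We know of no guarantee for them whose exponent improves with the sample size. Ordyniak & Szeider (2021) grow a feature set by bounded branching when any two examples differ in few features. We borrow that search pattern. Removing a feature by averaging over its values is familiar from influence-based pruning (Blanc et al., 2022).

**Polynomial approximation.** Even et al. (1992) use truncated inclusion–exclusion to control long conjunctions under limited independence. Polynomial regression yields agnostic learners in general (Kalai et al., 2008; Diakonikolas et al., 2025) and under product distributions (Blais et al., 2010). Klivans & Servedio (2006) and Kanade & Thaler (2014) exploit the relation between degree and coefficient size to trade time against samples. These learners return approximately optimal predictors that need not be DTs. Our guard follows the idea of testable learning (Rubinfeld & Vasilyan, 2023).

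**Lower bounds.** Daniely et al. (2013) showed, assuming that random constraint satisfaction is hard, that extra data can speed up learning. Our conditional bound belongs to that line of work and groups variables as in Pătraşcu & Williams (2010). Our unconditional bound uses the correlation method of Blum et al. (1994) with functions that have no low-degree part, as in Feldman (2012) and Dachman-Soled et al. (2015). Its logarithmic term is essentially theirs. Gollakota et al. (2020) give tolerance-dependent bounds for distribution-free correlational queries.

To our knowledge, neither the rate $e^{-\Theta(\sqrt{\log N})}$ nor an exact DT algorithm attaining it was known.

## 3 PROBLEM FORMULATION

There are $q$ features $X^{(i)}\in\{1,\dots,C\}$, with $C\ge2$, and a label $Y$ with $K$ classes. We write $\hat{\mathbb P}$, $\hat{\mathbb E}$ and $\widehat{\mathrm{Cov}}$ for empirical quantities on the $n$ examples. We identify events with their indicators.

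### 3.1 DECISION TREES AND ENCODINGS

An *encoding* gives each feature a set of allowed splits. Each split partitions the categories into at most $A$ parts, where $2\le A\le C$. The multiway splits of BRANCHES have $A=C$. One-hot and threshold encodings have $A=2$. So does the *subset encoding*, which allows every partition into two parts.

A DT has an allowed split at each internal node and a class at each leaf. It is *optimal* if it maximises

$$\mathcal H_\lambda(T)=\mathcal H(T)-\lambda\mathcal S(T),\qquad \mathcal H(T)=\hat{\mathbb P}[T(X)=Y].$$

### 3.2 BOXES

A *box* is a conjunction of conditions $X^{(i)}\in B_i$ on distinct features. Its *support* is the set of features it constrains, and its *width* is the size of its support. A box is *on* $P$ if its support lies in $P$. A *$P$-event* is a box on $P$ intersected with an event $\{Y=y\}$.

Every node of a DT defines a box, after merging the clauses on its path that concern the same feature. An *evaluation* computes the class counts of one box. Set

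$$G=q2^C,\qquad N=n/\ln G,\qquad L=\ln(1/\lambda).$$

There are at most $G^d$ boxes of width at most $d$.

### 3.3 WEAK DEPENDENCE

For $\rho\ge1$, a law $\nu$ on the features is *$\rho$-independent* if

$$\mathbb E_\nu\prod_j f_j\le\prod_j\big(\mathbb E_\nu f_j^{\rho}\big)^{1/\rho}\tag{1}$$

for all non-negative functions $f_j$ of pairwise disjoint sets of features. The following laws qualify.

- Independent features with arbitrary marginals, with $\rho=1$.
- Functions of independent latent variables, each of which affects at most $\rho$ features (Finner, 1992).
- Coordinatewise discretisations of a Gaussian vector whose covariance has condition number at most $\rho$ (Chen et al., 2015).

The condition concerns the original features, so dependence between the one-hot columns of a single feature is harmless.

By *pure noise* we mean i.i.d. examples with independent features and a label that is an independent fair coin.

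## 4 THE ALGORITHM: SIEVE

SIEVE takes $\rho$ and a parameter $\theta\in[\lambda,1/4]$. Put $\Lambda=(4e/\theta)^{5^\rho}$, and let $r$ be the least even integer with $2^r\ge8\Lambda/\theta^2$. Define

$$b=\lceil\theta/\lambda\rceil,\qquad d=(r+1)b,\qquad W=(4/\theta)^r,\qquad \tau=\frac{\lambda^2}{12AW}.\tag{2}$$

The algorithm scans boxes of width $d=O_\rho(\lambda^{-1}\theta\ln(1/\theta))$ at precision $\tau$. Since $\ln W=O_\rho(\ln^2(1/\theta))$, a smaller $\theta$ gives a shallower scan and requires more data. All proofs are in Appendix B.

### 4.1 THE EXCLUSION BOUND

We first bound a wide box by a combination of narrow ones. Inclusion–exclusion of order $r$ does this with coefficients that can total $\binom{1/\lambda}{r}$. Sampling the conditions in batches of $b$ removes the dependence on $\lambda$.

**Proposition 1.** *Let $g$ be a box of width at most $1/\lambda$, and let $V_g(x)$ count the conditions of $g$ that $x$ violates. There is a linear combination $Q_g$ of sub-conjunctions of $g$, each of width at most $rb$, whose coefficients have absolute sum at most $W$, such that*

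$$g\le Q_g\le g+\binom{V_g}{r}.$$

**Proposition 2** (Exclusion Bound). *Let $T$ be an optimal DT, and partition the features it uses into $P$ and $U$. Suppose that some $\rho$-independent law $\nu$ satisfies*

$$\big|\hat{\mathbb P}[w\wedge g]-\hat{\mathbb P}[w]\,\nu(g)\big|\le3\tau\tag{3}$$

*whenever $g$ is a box on $U$ of width at most $d$, and $w$ is a $P$-event or the sure event. Then $U$ is empty.*

The penalty is what turns an approximation into an exact statement. If $T$ uses at most $d$ features of $U$, then (3) measures their benefit directly. If it uses more, it pays more than $\theta$ for them, so an approximation error below $\theta$ is affordable.

### 4.2 THE SEARCH STRATEGY

SIEVE calls EXPLORE$(\emptyset)$ and returns the best DT recorded. The procedure EXPLORE$(P)$ has three steps.

- **Solve:** Evaluate every box on $P$. Record a best DT among those that use only features of $P$ and have fewer than $1/\lambda$ splits. Return if $|P|\ge1/\lambda$.
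- **Scan:** For each $P$-event $w$, consider the boxes $g$ of width at most $d$, supported outside $P$, with $|\widehat{\mathrm{Cov}}(w,g)|>\tau$. Greedily collect a maximal family of them with pairwise disjoint supports. Let $R(P)$ be the union of the collected supports over all $w$.
- **Branch:** Call EXPLORE$(P\cup\{i\})$ for every $i\in R(P)$.

We call the feature vectors *typical for $\nu$* if $|\hat{\mathbb P}[g]-\nu(g)|\le\tau^2/4$ for every box $g$ of width at most $2d$. This property does not involve the labels.

**Proposition 3.** *If the feature vectors are typical for some $\rho$-independent law, then SIEVE returns an optimal DT for every labelling. It uses at most $\exp\big(O_\rho((C+\ln K)/\lambda^2)\big)\,q^d$ evaluations.*

*Guarded SIEVE* sets $\rho=1$ and first checks typicality for the product of the empirical marginals. It runs SIEVE if the check passes and exhaustive search otherwise. By Proposition 3, it is correct on every dataset.

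## 5 THEORETICAL ANALYSIS

Our bounds are expressed through one function, which decreases as $c$ grows:

$$E_c(\lambda,N)=\frac{L}{c}+\frac1\lambda\,e^{-c\sqrt{\ln N}}.$$

**Theorem 4** (Complexity of SIEVE). *For every $\rho\ge1$ there are $c,\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$ and $N\ge(A/\lambda)^{12}$, and draw the feature vectors i.i.d. from a $\rho$-independent law. For a choice of $\theta$ that depends only on $\rho,\lambda,N$:*

1. *With probability at least $1-1/G$, simultaneously for all labellings, SIEVE returns an optimal DT within*
$$\exp\big(O_\rho((C+\ln K)/\lambda^2)\big)\;q^{E_c(\lambda,N)}$$
*evaluations. When $\rho=1$, the same holds for Guarded SIEVE.*
2. *On pure noise, Guarded SIEVE halts in time $G^{E_c(\lambda,N)}\,\mathrm{poly}(n,q,C)$ with probability at least $1-1/G$.*

A *statistical query* of tolerance $t$ asks for $\mathbb E\,\psi(X,Y)$, where $|\psi|\le1$, and receives an answer within $t$ of the truth (Kearns, 1998). Approximate branch evaluations are a special case. A sample of size $N\ln G$ answers polynomially many fixed queries at tolerance of order $N^{-1/2}$.

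**Theorem 5** (Statistical queries). *Fix a sufficiently small $\lambda$ and any $N\ge(2/\lambda)^{12}$. Consider all distributions with independent binary features and two classes. The task is to output, with probability at least $2/3$, a DT whose population objective is within $\lambda/2$ of the optimum, using queries of tolerance $N^{-1/2}$.*

*As $q\to\infty$, $O(q^{E_c(\lambda,N)})$ queries suffice, for an absolute constant $c>0$, and $\Omega(q^{E_8(\lambda,N)})$ queries are necessary. The implied constants depend on $\lambda$ and $N$.*

Table 1: The optimal exponent in Theorem 5, as $\lambda\to0$.

| Amount of data | Optimal exponent |
|---|---|
| $\ln N=o(L^2)$, which includes polynomial $N$ | $\lambda^{-1+o(1)}$ |
| $\ln N=\alpha L^2$, for a small fixed $\alpha>0$ | $\lambda^{-1+\Theta(\sqrt\alpha)}$ |
| $\ln N\ge(L/c)^2$ | $\Theta(\log(1/\lambda))$ |

A lower bound for unrestricted solvers needs a hardness assumption. An *$r$-sparse LPN instance* has $\Delta M$ independent equations modulo 2, each on a uniformly random set of $r$ out of $M$ variables. In the *random* case, the right-hand sides are fair coins. In the *planted* case, they are computed from a uniform secret and then flipped independently with probability $1/4$.

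**Hypothesis** (Exponential sparse LPN). *There is a constant $a_0$ such that the following holds for all fixed integers $r\ge3$ and $\Delta\ge1$. With $\delta=(2^r\Delta^{1/r})^{-a_0}$, no randomised algorithm running in time $2^{\delta M}\mathrm{poly}(M)$ distinguishes the two cases with advantage $1/4$ for infinitely many $M$.*

This is our quantitative form of an assumption that goes back to Feige (2002) and Alekhnovich (2003). It is consistent with the scale $M\Delta^{-2/(r-2)}$ found in spectral algorithms (Raghavendra et al., 2017) and sum-of-squares lower bounds (Kothari et al., 2017).

**Theorem 6** (All exact solvers). *Under the Hypothesis, there is a constant $c'$ with the following property. Fix a sufficiently small $\lambda$ and $N\ge(2/\lambda)^{12}$ such that*

$$\gamma:=\lambda^{-1}e^{-c'\sqrt{\ln N}}\ge1.$$

*No solver for the subset encoding is both correct on every dataset and, on $n=\lceil N\ln G\rceil$ examples from every pure-noise law, halts in time $G^{\gamma}\,\mathrm{poly}(n,q,C)$ with probability at least $1/2$.*

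Theorem 6 and part 2 of Theorem 4 concern the same problem. In the hard instances, $q$ is fixed and $G$ grows through the number of categories.

Finally, the Purification Bound of BRANCHES does not achieve this gain.

**Proposition 7.** *Fix $\lambda\le1/100$. Take pure noise with binary features, $\mathbb P[X^{(i)}=1]=10\lambda$, and any $N\ge\lambda^{-2}$. With probability $1-o(1)$ as $q\to\infty$, BRANCHES expands at least $\binom{q}{\lfloor1/(50\lambda)\rfloor}$ branches, whichever children it selects.*

## 6 CONCLUSION, LIMITATIONS AND FUTURE WORK

For weakly dependent features, the exponent of exact DT optimisation depends on the amount of data. At polynomial sample sizes, our lower bounds leave little room to improve on $1/\lambda$. At sufficiently large quasi-polynomial sizes, SIEVE reduces the exponent to $O(\log(1/\lambda))$.

The results are theoretical and we report no experiments. The factor in front of $q^{E_c}$ is large, and the constant $c$ differs between the upper and lower bounds. For $\rho>1$, correctness rests on typicality, which we do not know how to check efficiently. Theorem 6 is conditional and uses subset splits. Extending it to independent binary features remains open, as does the law for strongly correlated features.

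## A TABLE OF NOTATION

| Symbol | Meaning |
|---|---|
| $q,\ C,\ K,\ A$ | Numbers of features, categories and classes; maximum arity of a split |
| $G,\ N,\ L$ | $q2^C$, $\ n/\ln G$, $\ \ln(1/\lambda)$ |
| $\theta$ | Empirical mass from which a node counts as heavy |
| $b,\ r,\ W$ | Batch size, order and coefficient bound of $Q_g$ |
| $d,\ \tau$ | Width and precision of the scan |
| $V_g$ | Number of violated conditions of the box $g$ |

## B PROOFS

### B.1 PROOF OF PROPOSITION 1

Let $g$ have width $k$, and write $V=V_g$. If $k\le rb$, take $Q_g=g$. Otherwise put $u_t=(1-t/k)^b$ for $0\le t\le k$, and define

$$Q_g=\prod_{t=1}^r\frac{u_V-u_t}{1-u_t}.$$

Draw $jb$ conditions of $g$ uniformly with replacement. The probability that $x$ satisfies all of them is $u_{V(x)}^{\,j}$. Thus $u_V^{\,j}$ is a convex combination of sub-conjunctions of width at most $jb$.

Since $b\le k\le1/\lambda$, we have

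$$1-u_t\ge1-e^{-b/k}\ge\frac b{2k}\ge\frac\theta2\qquad(t\ge1).$$

Expanding $Q_g$ in powers of $u_V$ therefore gives coefficients of absolute sum at most $\prod_{t=1}^r\frac{1+u_t}{1-u_t}\le W$.

If $V=0$, then $Q_g=1$. If $1\le V\le r$, then $Q_g=0$. If $V>r$, all factors are negative, so $Q_g>0$ because $r$ is even. In that case, convexity of $t\mapsto u_t$ gives $\frac{u_t-u_V}{V-t}\le\frac{1-u_t}{t}$. Hence

$$Q_g\le\prod_{t=1}^r\frac{V-t}t=\binom{V-1}r\le\binom Vr.\qquad\square$$

### B.2 PROOF OF PROPOSITION 2

The following lemma is a version of the support bounds of Hu et al. (2019).

**Lemma 8.** *An optimal DT has fewer than $1/\lambda$ splits and at most $A/\lambda$ leaves. For each node $v$ and each child $v'$ of $v$, we have $\hat{\mathbb P}[v]-\hat{\mathbb P}[v']\ge\lambda$.*

*Proof.* A majority leaf has positive objective, so $\lambda\mathcal S(T)<1$. The number of leaves is at most $1+(A-1)\mathcal S(T)\le A/\lambda$.

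Now replace the subtree at $v$ by the subtree at $v'$. This saves at least one split and changes predictions only on $v\setminus v'$. Optimality gives the last claim. $\square$

Suppose that $U\neq\emptyset$, and let $s\ge|U|$ be the number of splits of $T$ on features of $U$. Let $\mu$ be the law that draws $(X_P,Y)$ from the dataset and, independently, $X_U$ from $\nu$.

Fixing $X_U=\xi$ in $T$ gives a DT $T_\xi$ with at least $s$ fewer splits. By optimality, $\mathcal H(T)-\mathcal H(T_\xi)\ge\lambda s$. Averaging over $\xi$ gives

$$D:=\mathcal H(T)-\mu[T(X)=Y]\ge\lambda s.\tag{4}$$

If $|U|\le d$, applying (3) to each leaf gives $D\le3\tau A/\lambda<\lambda$, which contradicts (4). So $s>d\ge b$, and (4) gives $D>\theta$. We will show that $D\le\theta/2$.

Call a node *heavy* if its empirical mass is at least $\theta$. The root is heavy, and so is every ancestor of a heavy node. For a node $z$, let $z_U$ be the box formed by its conditions on $U$, and abbreviate $V_{z_U}$ to $V_z$.

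**Step 1: every heavy node $z$ satisfies $\mathbb E_\nu5^{V_z}\le\Lambda$.**

For a sub-conjunction $g$ of $z_U$, let $h(g)$ be the sum, over its conditions, of their probabilities of being violated under $\nu$. Applying (1) to functions of single features gives

$$\nu(g)\le e^{-h(g)/\rho},\qquad\mathbb E_\nu5^{V_g}\le e^{5^\rho h(g)/\rho}.$$

Put $h_0=\rho\ln(4/\theta)$. The second bound is at most $\Lambda$ whenever $h(g)\le h_0+1$. It is therefore enough to show that $h(z_U)\le h_0$.

If this fails, some sub-conjunction $g$ has $h_0<h(g)\le h_0+1$, because each condition contributes at most 1. We use Proposition 1, then (3) with the sure event, then the inequality $\binom Vr\le2^{-r}3^V$:

$$\theta\le\hat{\mathbb P}[g]\le\hat{\mathbb E}Q_g\le\mathbb E_\nu Q_g+3\tau W\le\frac\theta4+2^{-r}\Lambda+3\tau W<\theta.$$

This contradiction completes Step 1.

**Step 2: a majorant for the whole DT.**

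For a leaf $l$ with class $y_l$, let $v(l)$ be the deepest heavy node on its path, possibly $l$ itself. Call the splits on the path from $v(l)$ down to $l$ *late*. The first late split leads to a node of mass below $\theta$. By Lemma 8, fewer than $\theta/\lambda$ splits follow it. So there are at most $b$ late splits.

Factor the box of $l$ as $l'\wedge g_l$. Here $l'$ contains the full conditions on all features that belong to $P$ or are tested by a late split. The box $g_l$ contains the remaining conditions. Define

$$\Psi=\sum_l\mathbb 1\{Y=y_l\}\;l'\;Q_{g_l}\ \ge\ \mathbb 1\{T(X)=Y\}.$$

Each summand is a combination of events $w\wedge g$, where $w$ is a $P$-event and $g$ is a box on $U$ of width at most $b+rb=d$. Its coefficients have absolute sum at most $W$. By (3),

$$\mathcal H(T)\le\hat{\mathbb E}\Psi\le\mathbb E_\mu\Psi+3\tau WA/\lambda=\mathbb E_\mu\Psi+\lambda/4.\tag{5}$$

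**Step 3: the majorant is accurate under $\mu$.**

Let $Z$ be the set of heavy nodes with no heavy child. Their boxes are disjoint, so $|Z|\le1/\theta$. Assign each leaf $l$ to some $z\in Z$ at or below $v(l)$. All clauses of $g_l$ lie on the path to $v(l)$, and hence on the path to $z$. Therefore $V_{g_l}\le V_z$.

Fix $x$ and $z$. We claim that at most $V_z(x)+2$ of the leaves assigned to $z$ satisfy $l'(x)=1$.

Such a leaf is the one that $x$ reaches when started at $v=v(l)$, so $v$ determines it. One possibility is $v=z$. Otherwise, the child of $v$ towards $z$ is heavy and the child towards $l$ is not. Thus $x$ violates the clause at $v$ on the path to $z$. Let $i$ be the feature tested at $v$.

- If $i\in P$, then $l'(x)=1$ implies that this is the first clause on a feature of $P$ that $x$ violates along the path to $z$. This allows at most one $v$.
- If $i\in U$, then $l'$ includes every earlier clause on $i$, because the split at $v$ is late. So this is the first clause on $i$ that $x$ violates along the path to $z$. This allows at most one $v$ for each feature counted by $V_z(x)$.

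The claim follows. Since $V+2\le2(3/2)^V$, Proposition 1 now gives

$$\Psi-\mathbb 1\{T(X)=Y\}\le\sum_{z\in Z}(V_z+2)\binom{V_z}r\le2^{1-r}\sum_{z\in Z}5^{V_z}.$$

By Step 1, the right-hand side has $\mu$-expectation at most $2^{1-r}\Lambda/\theta\le\theta/4$. Together with (5), this gives $D\le\theta/4+\lambda/4\le\theta/2$, contradicting $D>\theta$. $\square$

### B.3 PROOF OF PROPOSITION 3

Let the feature vectors be typical for the $\rho$-independent law $\nu$.

**Lemma 9.** *Let $w$ be any event. Suppose that $g_1,\dots,g_m$ are boxes of width at most $d$, with pairwise disjoint supports, such that $|\widehat{\mathrm{Cov}}(w,g_j)|\ge\tau/2$ for every $j$. Then $m\le\rho/\tau^2$.*

*Proof.* Let $\sigma_j$ be the sign of the $j$-th covariance, and put $F=\sum_j\sigma_j(g_j-\nu(g_j))$. By (1) and Hoeffding's lemma, $\mathbb E_\nu e^{tF}\le e^{\rho mt^2/8}$ for all $t$. Since $\mathbb E_\nu F=0$, letting $t\to0$ gives $\mathbb E_\nu F^2\le\rho m/4$.

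By typicality, each of the $m^2$ products in $F^2$ has empirical mean within $3\tau^2/4$ of its mean under $\nu$. An event has variance at most $1/4$, so Cauchy–Schwarz yields

$$m^2\tau^2\le4\,\widehat{\mathrm{Cov}}(w,F)^2\le\hat{\mathbb E}F^2\le\frac{\rho m}4+\frac{3m^2\tau^2}4.$$

Rearranging proves the lemma. $\square$

**Correctness.** Let $F^*$ be the feature set of an optimal DT, so that $|F^*|<1/\lambda$. Suppose that $P\subsetneq F^*$ is explored, and put $U=F^*\setminus P$.

Assume that $R(P)$ misses $U$. By maximality of the collected families, $|\widehat{\mathrm{Cov}}(w,g)|\le\tau$ for every $P$-event $w$ and every box $g$ on $U$ of width at most $d$. Typicality then gives (3), contradicting Proposition 2.

So some recursive call adds a feature of $U$ to $P$. By induction, $F^*$ is explored and an optimal DT is recorded.

**Cost.** Every call has $|P|\le m_0:=\lceil1/\lambda\rceil$ and makes at most $2^{Cm_0}G^d$ evaluations. By Lemma 9,

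$$|R(P)|\le K2^{Cm_0}\,d\rho/\tau^2.$$

The recursion has depth at most $m_0$. From (2), we have $d=O_\rho(1/\lambda)$ and $\ln(1/\tau)=O_\rho(\ln A+L^2)=O_\rho(C/\lambda)$. Multiplying the number of calls by the cost of a call gives the stated bound. $\square$

### B.4 PROOF OF THEOREM 4

Let $\nu$ be the law of the features, and put $\zeta=\tau^2/(8d+4)$. By (2), there is a constant $a=a(\rho)$ such that

$$(d+2)/\zeta^2\le(A/\lambda)^{11}\exp\big(a\ln^2(1/\theta)\big)\qquad\text{for all }\theta\in[\lambda,1/4].$$

Choose

$$\theta=\max\Big\{\lambda,\ \exp\Big(-\sqrt{\tfrac{\ln N}{12a}}\Big)\Big\}.$$

Since $N\ge\lambda^{-12}$, this tends to 0 with $\lambda$, so $\theta\le1/4$ when $\lambda_0$ is small. This choice gives $(d+2)/\zeta^2\le N^{11/12}N^{1/12}=N$.

Next, $2d\le4(r+1)\theta/\lambda$. If $\theta=\lambda$, this is $O_\rho(L)$. Otherwise it is at most $\sqrt\theta/\lambda$ when $\lambda_0$ is small. In both cases $2d\le E_c(\lambda,N)$ for a suitable $c=c(\rho)$.

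By Hoeffding's inequality, the frequency of a fixed event differs from its probability by more than $\zeta$ with probability at most $2e^{-2n\zeta^2}\le2G^{-2d-4}$. We apply this to all boxes of width at most $2d$. In the pure-noise case we also apply it to their intersections with the two classes. The total failure probability is at most $6G^{-4}\le1/G$. Assume that no failure occurs.

The feature vectors are then typical for $\nu$, so Proposition 3 proves the claim for SIEVE.

Suppose that $\nu$ is a product law. This is the case when $\rho=1$, since (1) then bounds $\nu$ pointwise by the product of its marginals. The product of the empirical marginals gives each box of width at most $2d$ a probability within $2d\zeta$ of its probability under $\nu$. As $(2d+1)\zeta=\tau^2/4$, the guard passes. It costs at most $G^{2d}$ evaluations, which completes part 1.

On pure noise, every covariance scanned by EXPLORE$(\emptyset)$ is at most $3\zeta\le\tau$ in absolute value. There is no recursive call, which proves part 2. $\square$

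### B.5 PROOF OF THEOREM 5

**Upper bound.** Sections B.2 and B.3 apply with any probability measure in place of $\hat{\mathbb P}$. We use the population law, which is typical for its own feature marginal. Run SIEVE with $\theta$ as in B.4, replacing frequencies by query answers clipped to $[0,1]$.

The tolerance is $N^{-1/2}\le\tau^2/4$, so covariances are estimated within $\tau/2$. Collected boxes therefore satisfy the hypothesis of Lemma 9. Boxes below the threshold have true covariance at most $3\tau/2$ in absolute value, which suffices for (3).

The cost bound is unchanged, and $F^*$ is still explored. The objective of each candidate DT is estimated within $N^{-1/2}A/\lambda\le\lambda/4$. Hence the output is within $\lambda/2$ of the optimum.

**Lower bound.** In this part, $r$ is a free integer with $1\le r\le L/3$. Put $k=\lfloor e^{-r}/(2\lambda)\rfloor$. For small $\lambda$, we have $k\ge e^{-r}/(4\lambda)\ge r$.

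Let the features be i.i.d. Bernoulli$(p)$ with $p=r/(k+r)$. For a set $S$ of $k$ features, let $V_S$ count the ones in $S$. Then

$$\mathbb P[V_S=h]=(1-p)^k\binom kh(r/k)^h,\qquad(1-p)^k\ge e^{-r}.\tag{6}$$

Define $\varphi_S=\varphi(V_S)$, where

$$\varphi(h)=(-1)^h\frac{\binom rh}{\binom kh(r/k)^h}.$$

We have $\varphi(0)=1$. Since $r\le k$, we also have $|\varphi|\le1$.

For every polynomial $\pi$ of degree below $r$,

$$\mathbb E[\varphi(V_S)\pi(V_S)]=(1-p)^k\sum_{h=0}^r(-1)^h\binom rh\pi(h)=0.$$

As $\varphi_S$ is symmetric in the features of $S$, its expansion in the orthonormal $p$-biased Fourier basis has the form

$$\varphi_S=\sum_{t\ge r}\alpha_t\sum_{J\subseteq S,\ |J|=t}\chi_J,\qquad\sum_t\alpha_t^2\binom kt\le1.$$

If $|S\cap S'|\le j$, it follows that

$$0\le\mathbb E[\varphi_S\varphi_{S'}]\le\sum_{t\ge r}\alpha_t^2\binom jt\le(j/k)^r,$$

and this inner product vanishes when $j<r$. We take

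$$j=\max\{r-1,\ \lfloor k(2N)^{-1/r}\rfloor\}<k,$$

so that it is at most $1/(2N)$.

For large $q$, choose a prime $m\in[q/(2k),q/k]$ with $m\ge k$. Identify $km$ of the features with $\{1,\dots,k\}\times\mathbb F_m$. The graphs of the polynomials of degree at most $j$ form a family of $m^{j+1}$ sets $S$, with pairwise intersections of size at most $j$.

Under the null law, $Y\in\{0,1\}$ is an independent fair coin. Every DT then has accuracy $1/2$, so a valid output must be a single leaf.

Under the law indexed by $S$, let $\mathbb P[Y=1\mid X]=(1+\varphi_S)/2$. A single leaf still has accuracy $1/2$. The chain of $k$ splits that predicts 1 exactly when $V_S=0$ has accuracy $1/2+\mathbb P[V_S=0]\ge1/2+2\lambda k$. So a valid output cannot be a single leaf.

For a query $\psi$, the expectations under these two laws differ by $\mathbb E[\varphi_S\psi']$, where $\psi'=(\psi(\cdot,1)-\psi(\cdot,0))/2$. Suppose that this exceeds $N^{-1/2}$ in absolute value for $m'$ sets of the family. Summing with signs and applying Cauchy–Schwarz gives $m'^2/N\le m'+m'^2/(2N)$. Hence $m'\le2N$.

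Consider an algorithm that makes $Q$ queries. Let the oracle return the null expectation whenever this is a valid answer. For a uniformly random $S$ in the family, the run differs from the null run with probability at most $2NQ/m^{j+1}$. Success under all these laws requires this probability to be at least $1/3$. Therefore

$$Q\ge\frac{(q/2k)^{j+1}}{6N},\qquad j+1\ge\max\{r,\ k(2N)^{-1/r}\}.$$

It remains to choose $r$. Taking $r=\lfloor L/3\rfloor$ gives an exponent of at least $L/4$. If $\lceil\sqrt{\ln N}\rceil\le L/3$, taking this value of $r$ gives an exponent of at least $\lambda^{-1}e^{-4\sqrt{\ln N}}$. Otherwise $\sqrt{\ln N}\ge L/4$, and the latter quantity is at most 1. In all cases, the exponent is at least

$$\max\{L/4,\ \lambda^{-1}e^{-4\sqrt{\ln N}}\}\ge E_8(\lambda,N).\qquad\square$$

### B.6 PROOF OF THEOREM 6

**Lemma 10.** *On pure noise with $A=2$ and $N\ge\lambda^{-2}$, every optimal DT is a single leaf with probability $1-o(1)$ as $G\to\infty$.*

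*Proof.* There are at most $4^sG^s2^{s+1}\le(16G)^s$ DTs with $s\ge1$ splits. Each reaches accuracy $1/2+\lambda s$ with probability at most $e^{-2n\lambda^2s^2}\le G^{-2s}$. The union bound over all $s\ge1$ tends to 0, and a majority leaf has objective at least $1/2$. $\square$

Put

$$r=\lceil\sqrt{\ln N}\rceil,\qquad k=\Big\lfloor\frac{6^{-r}}{4\lambda}\Big\rfloor,\qquad p=\frac r{k+r},\qquad\Delta=\lceil2e^rN\rceil.$$

We may assume that $c'\ge4$. Then $\gamma\ge1$ implies $r\le L/4+1$. For small $\lambda$, it follows that $k\ge6^{-r}/(8\lambda)\ge r\ge3$.

**The features.** Take an $r$-sparse LPN instance with $M=kB$ variables, where $B\to\infty$. Divide the variables into $k$ blocks of size $B$.

There is one feature for each block. Its $C=2B+1$ categories are a blank and the pairs $(v,\sigma)$, where $v$ is a variable of the block and $\sigma$ is a bit. Let $\nu$ be the product law under which each feature is blank with probability $1-p$ and is otherwise a uniform pair. Here $G=k2^{2B+1}$, so $n\le NM$ for large $B$.

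Call an equation *usable* if its variables lie in distinct blocks. This has probability at least $\prod_{i<r}(1-i/k)\ge r!/r^r\ge e^{-r}$. So at least $n$ equations are usable with probability $1-o(1)$.

**The examples.** To generate an example, draw $t\sim\mathrm{Bin}(k,p)$.

- If $t\ne r$, draw the features from $\nu$ conditioned on having $t$ non-blank values. Use a fair coin as the label.
- If $t=r$, take the next usable equation. Attach a fresh fair bit to each of its variables, use these pairs as the values of the corresponding features, and leave the other features blank. The label is the sum, modulo 2, of the right-hand side and the attached bits.

**The random case.** The examples are pure noise with feature law $\nu$. By Lemma 10, every optimal DT is a single leaf with probability $1-o(1)$.

**The planted case.** Let $z$ be the secret, and call $(v,\sigma)$ *true* if $z_v\oplus\sigma=1$. A chain of $k$ subset splits predicts 1 if some feature is true, and 0 otherwise.

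Given $t\ne r$, this chain has accuracy $1/2$. Given $t=r$, the truth values are $r$ independent fair bits, and the label is their parity flipped with probability $1/4$. The chain then has accuracy $1/2+2^{-r-1}$.

By (6), $\mathbb P[t=r]\ge e^{-r}$. So the chain has expected accuracy at least $1/2+6^{-r}/2\ge1/2+2\lambda k$. Given $z$, the examples are i.i.d. and the label is unbiased. Thus, with probability $1-o(1)$, the chain beats every single leaf.

**The distinguisher.** Suppose that the solver exists. Run it up to its time limit, and answer "random" exactly when it returns a single leaf. This has advantage at least $1/2-o(1)$ and takes time $2^{2\gamma M/k}\,\mathrm{poly}(M)$.

Since $\ln N\le r^2$, we have $\Delta^{1/r}=e^{O(r)}$. The Hypothesis therefore forces

$$\gamma>\frac k2\big(2^r\Delta^{1/r}\big)^{-a_0}\ge\lambda^{-1}e^{-O(\sqrt{\ln N})},$$

where the hidden constant depends only on $a_0$. This is a contradiction when $c'$ is large enough. $\square$

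### B.7 PROOF OF PROPOSITION 7

With probability $1-o(1)$, the following two facts hold. Every feature equals 1 on at most an $11\lambda$ fraction of the examples, by Hoeffding's inequality. The optimal objective is at most $0.6$, by Lemma 10 and the law of large numbers.

Let $h=\lfloor1/(50\lambda)\rfloor$, and fix distinct features $i_1,\dots,i_h$. Let $l_t$ be the branch on which the first $t$ of them equal 0. Then $\hat{\mathbb P}[l_h]\ge1-11\lambda h\ge0.78$.

Suppose that $l_h$ is never expanded. We show by downward induction on $t$ that every estimate $\mathcal R(l_t)$ ever held by BRANCHES satisfies

$$\mathcal R(l_t)\ge\hat{\mathbb P}[l_h]-\lambda(h-t+1).$$

Until $l_t$ is expanded, its estimate is the Purification Bound, which is at least $\hat{\mathbb P}[l_t]-\lambda$. This also settles the case $t=h$. After expansion, its estimate is at least $-\lambda$ plus the sum of current or earlier estimates of its two children under the split on $i_{t+1}$. One of these children is $l_{t+1}$, and all estimates are non-negative. This completes the induction.

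The estimate at the root thus stays at least $0.78-\lambda(h+1)\ge0.75$. But BRANCHES terminates only when this estimate equals the optimal objective, which is at most $0.6$. So it expands $l_h$ for each of the $\binom qh$ choices of features. $\square$
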